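# A Short Proof of a Corrected Flexible Flocking Theorem for Multi-agent Unicycle Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Li and Jayawardhana on flexible flocking asserts that their adaptive spacing policy drives the spacing errors of a unicycle network to zero on every static connected graph. This paper shows that the assertion is false as printed, even in a quadratic field, and gives a short proof of its sharp correction. For the same controller and policy, with the symmetric potentials used in the original proof, the errors along a solution defined for all time tend to zero if and only if every gap approaches the range of the policy. The proof integrates one scalar inequality and needs neither an invariance principle nor bounded trajectories. The range condition holds automatically if the initial gaps are positive and the scaling parameter exceeds a threshold that depends on the data. It can be dropped if one saturation is removed from the policy.

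**Index Terms:** Distributed flocking control, adaptive spacing policy, unicycle agents, saturation.

## I. Introduction

Flocking control seeks local interaction rules that keep a group of mobile agents together. Following the behavioral rules of Reynolds [1], Olfati-Saber [2] described the target configuration as a lattice with a common distance between neighbors. Since many graphs admit no such lattice, it is natural to let the desired distances change during the motion. Li and Jayawardhana [3] proposed an adaptive spacing policy (ASP) of this kind for unicycles that exchange measurements of a field gradient. More recently, Jardine and Givigi [4] let double-integrator agents negotiate their distances within prescribed bounds and evaluated the scheme in simulation.

The main result of [3], Theorem III.1, claims convergence of the spacing errors for every static connected graph and every positive scaling parameter. The only proof known to us is the original one. It extends the unicycle state, differentiates the total potential, infers boundedness, applies LaSalle's principle, and examines the headings on the invariant set. However, the auxiliary variables of the ASP are left out of the state. They can diverge, in which case the policy saturates and its dissipation fades while the errors persist. As our counterexamples show, **the printed statement is false, so it cannot be proved without a change.**

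Our argument keeps the dissipation identity of [3], which we derive again in two lines. This identity reflects the known fact that projecting a gradient law onto the heading of a unicycle preserves descent; see Zhao et al. [5]. We then show that the adaptation rates vanish in time average and use the monotonicity of the potential. Combining an integral estimate with monotonicity is a familiar device, used for example by Karafyllis and Chaillet [6]. The condition that emerges resembles the feasibility of the reference in integral control with input saturation, studied for linear plants by Logemann, Ryan and Townley [7]. No result of these papers is used in the proofs.

The contributions, all for static graphs and symmetric strictly convex potentials, are the following.

1. For the unmodified closed loop and any solution defined for all time, every error tends to zero exactly when every gap approaches the range of the ASP. The same proof gives convergence when the auxiliary variables are bounded, which is the case tacitly assumed in [3].
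2. The conclusion of [3] holds from any initial state with positive gaps once the scaling parameter is large enough. For an unsaturated policy, it holds for every scaling parameter and every solution defined for all time.
3. The printed statement fails for a field and parameter values taken from the simulations of [3].

Section II describes the model, and Section III proves the corrected theorem. Section IV applies the argument to the choice of policy. Section V contains the counterexamples, and Section VI concludes.

## II. Preliminaries

Let $J:\mathbb R^2\to\mathbb R$ be twice continuously differentiable. Each of $N\ge2$ agents has a position $p_i\in\mathbb R^2$ and a heading $\theta_i$, with

$$
\dot p_i=v_i o_i,\qquad \dot\theta_i=\omega_i,\qquad o_i=(\cos\theta_i,\sin\theta_i)^\top. \tag{1}
$$

We write $o_i^\perp=(\sin\theta_i,-\cos\theta_i)^\top$ and $X_i=\nabla J(p_i)$.

### A. Communication Topology

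The graph $\mathcal G=(\mathcal V,\mathcal E)$ is static, undirected and connected. Agent $i$ has the neighbor set $\mathcal N_i$, of size $N_i\ge1$. Sums over $\mathcal E$ count each edge once, and edge variables are symmetric in their indices. The *gap* on an edge is $\mu_{ij}=\|X_j-X_i\|$.

### B. Spacing Policy and Flocking Controller

Fix $d_{\rm nom},\lambda,K_f>0$. The desired gap, the spacing error and the auxiliary variable satisfy

$$
D^*_{ij}=\psi(\delta_{ij}),\qquad e_{ij}=\mu_{ij}-D^*_{ij},\qquad \dot\delta_{ij}=\tanh(e_{ij}/2),\qquad \delta_{ij}(0)=0, \tag{2}
$$

where

$$
\psi(\delta)=d_{\rm nom}\exp\big(\lambda\tanh(\delta/2)\big). \tag{3}
$$

In the notation of [3], $\delta_{ij}=d_{ij}-d_{\rm nom}$. We have $\psi'>0$, and the closure of the range of $\psi$ is

$$
I=[D_-,D_+],\qquad D_\pm=d_{\rm nom}\exp(\pm\lambda).
$$

The potential of agent $i$ is

$$
P_i=\sum_{j\in\mathcal N_i}\phi_{ij}(e_{ij}),\qquad \phi_{ij}=\phi_{ji}, \tag{4}
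$$

where each $\phi_{ij}:\mathbb R\to\mathbb R$ is differentiable and strictly convex, with minimum $\phi_{ij}(0)=0$. Thus $\phi_{ij}'$ is continuous and increasing, and

$$
e\,\phi_{ij}'(e)\ge\phi_{ij}(e)>0\qquad(e\ne0). \tag{5}
$$

This is the class treated by the proof in [3], which uses the symmetry $\partial P_i/\partial e_{ij}=\partial P_j/\partial e_{ji}$. Indeed, $P_i$ and $P_j$ share only the variable $e_{ij}$. The symmetry therefore forces this derivative to depend on $e_{ij}$ alone, which gives (4) up to constants.

The controller of [3] is

$$
v_i=-\frac{K_f}{N_i}\,o_i^\top g_i,\qquad \omega_i=\frac{K_f}{N_i}\,(o_i^\perp)^\top g_i,\qquad g_i=\nabla^2J(p_i)\Big(\frac{\partial P_i}{\partial X_i}\Big)^{\!\top}=\nabla_{p_i}P_i. \tag{6}
$$

### C. Problem Formulation

The closed-loop vector field is defined and continuous where all gaps are positive. A solution in this set is *complete* if it exists for all $t\ge0$, as any statement about its limit presupposes. It achieves *flexible flocking cohesion* if

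$$
\lim_{t\to\infty}e_{ij}(t)=0\qquad\text{for all }(i,j)\in\mathcal E. \tag{7}
$$

This is the goal set in [3, eq. (2)] and the conclusion drawn in the proof there. The displayed statement of [3, Theorem III.1] is its consequence

$$
\lim_{t\to\infty}\sum_{\mathcal E}e_{ij}(t)=0. \tag{8}
$$

Our positive results establish the stronger property (7). Our counterexamples violate even the weaker property (8).

## III. Convergence Analysis for Static Graph

### A. Dissipation Identity

Let $V=\sum_{\mathcal E}\phi_{ij}(e_{ij})$. Since $V-P_i$ does not depend on $p_i$, we have $\nabla_{p_i}V=g_i$. By (1) and (6), $g_i^\top\dot p_i=-N_iv_i^2/K_f$, so the chain rule gives

$$
-\dot V=\sum_{i\in\mathcal V}\frac{N_i}{K_f}v_i^2+\sum_{\mathcal E}\psi'(\delta_{ij})\,\phi_{ij}'(e_{ij})\tanh(e_{ij}/2). \tag{9}
$$

Every term on the right is nonnegative.

### B. Flexible Flocking Cohesion

**Theorem III.1.** *A complete solution of (1)–(4) and (6) achieves flexible flocking cohesion (7) if and only if*

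$$
\lim_{t\to\infty}\operatorname{dist}\big(\mu_{ij}(t),I\big)=0\qquad\text{for all }(i,j)\in\mathcal E. \tag{10}
$$

*Moreover, both properties hold if all $\delta_{ij}$ are bounded.*

**Proof.** Since $D^*_{ij}\in I$, (7) implies (10).

Now assume either (10) or that all $\delta_{ij}$ are bounded. Fix an edge, drop its indices, and let $\varepsilon>0$. There are $M,T>0$ such that

$$
t\ge T,\quad|\delta(t)|>M,\quad|e(t)|>\varepsilon\quad\Longrightarrow\quad\delta(t)\,e(t)<0. \tag{11}
$$

If $\delta$ is bounded, take $M>\sup|\delta|$. Under (10), choose $T$ so that $\operatorname{dist}(\mu,I)\le\varepsilon/2$ for $t\ge T$, and choose $M$ so that $|\psi(\pm M)-D_\pm|\le\varepsilon/2$. Then $\delta>M$ gives $e\le\varepsilon$, and $\delta<-M$ gives $e\ge-\varepsilon$. This proves (11).

By continuity of $\psi'$ and monotonicity of $\phi'$, there is $c>0$ such that $\psi'(\delta)\phi'(e)\tanh(e/2)\ge c$ whenever $|\delta|\le M$ and $|e|\ge\varepsilon$. The function $|\delta(t)|$ is Lipschitz, and for almost every $t\ge T$,

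$$
|\dot\delta|+\frac{d}{dt}|\delta|\ \le\ \varepsilon-\frac2c\,\dot V. \tag{12}
$$

To see this, recall that $\dot V\le0$ and consider three cases.

- If $|e|\le\varepsilon$, the left side is at most $2|\tanh(e/2)|\le\varepsilon$.
- If $|e|>\varepsilon$ and $|\delta|\le M$, the left side is at most $2$, while $-\dot V\ge c$ by (9).
- If $|e|>\varepsilon$ and $|\delta|>M$, then $\delta\dot\delta<0$ by (11), so the left side is zero.

Integrating (12) gives

$$
\int_T^t|\dot\delta|\,d\tau\le\varepsilon t+|\delta(T)|+\frac2cV(T).
$$

As $\varepsilon$ is arbitrary and there are finitely many edges,

$$
\frac1t\int_0^t\sum_{\mathcal E}\big|\tanh(e_{ij}/2)\big|\,d\tau\longrightarrow0 .
$$

Hence all errors tend to zero along a common sequence $t_n\to\infty$, and so $V(t_n)\to0$. Since $V$ is nonincreasing, $V(t)\to0$. Each $\phi_{ij}$ is bounded away from zero outside any neighborhood of $0$, so (7) follows. ∎

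The proof uses no bound on the positions and no property of $\omega_i$. Connectivity serves only to ensure that $N_i\ge1$.

## IV. Application to the Choice of Spacing Policy

Condition (10) concerns the trajectory. This section gives two ways to secure cohesion in advance.

### A. Large Scaling Parameter

The first way leaves the controller and the policy unchanged.

**Theorem IV.1.** *Fix $J$, $\mathcal G$, the potentials (4), $K_f$, $d_{\rm nom}$, and an initial state with positive gaps. Choose $0<a<b$ such that $d_{\rm nom}$ and all $\mu_{ij}(0)$ lie in $(a,b)$, and put $\gamma=a\tanh(b/2)/(4b)$. There is $\lambda_0$, depending on these data, such that for $\lambda\ge\lambda_0$ every maximal solution from this state is complete and satisfies*

$$
a<\mu_{ij}(t)<b,\qquad V(t)\le V(0)\exp(-\gamma\lambda t)
$$

*for all $t\ge0$ and all edges. In particular, (7) and (8) hold. The positions also converge.*

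**Proof.** Choose $R>0$ such that all gaps lie in $(a,b)$ whenever $\|p_i-p_i(0)\|\le R$ for all $i$. Neither $R$ nor $V(0)$ depends on $\lambda$. Set

$$
\lambda_0=\max\Big\{2\ln\frac ba,\ \frac{4K_fV(0)}{\gamma R^2}\Big\}.
$$

Let $[0,T)$ be the largest interval on which the solution exists and $\|p_i-p_i(0)\|<R$ for all $i$. On this interval $D^*_{ij}\in[a,b]$, because $\dot D^*_{ij}$ has the sign of $\mu_{ij}-D^*_{ij}$. Hence $|e_{ij}|\le b$ and

$$
\psi'(\delta_{ij})=\frac\lambda2D^*_{ij}\Big(1-\frac{\ln^2(D^*_{ij}/d_{\rm nom})}{\lambda^2}\Big)\ge\frac{\lambda a}4 .
$$

For $0<|e|\le b$ we have $\tanh(e/2)/e\ge\tanh(b/2)/b$. Therefore (5) and (9) give, for each $i$,

$$
-\dot V\ge\frac{v_i^2}{K_f}+\gamma\lambda V .
$$

Multiply by $\exp(\gamma\lambda t)$ and integrate. This yields the stated bound on $V$ on $[0,T)$, as well as $\int_0^T\exp(\gamma\lambda t)\,v_i^2\,dt\le K_fV(0)$. By the Cauchy–Schwarz inequality,

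$$
\int_0^T|v_i|\,dt\le\sqrt{\frac{K_fV(0)}{\gamma\lambda}}\le\frac R2 .
$$

Each agent thus stays within $R/2$ of its starting point, and $\dot\theta_i$ and $\dot\delta_{ij}$ are bounded. If $T$ were finite, the solution would continue beyond $T$ with $\|p_i-p_i(0)\|<R$, a contradiction. So $T=\infty$. The paths have finite length and therefore converge. ∎

### B. Unsaturated Scaling Factor

The second way deletes the hyperbolic tangent from (3). This keeps $\psi(0)$ and $\psi'(0)$, but gives up the bounds on the scaling factor required in [3].

**Theorem IV.2.** *Replace (3) by $\psi(\delta)=d_{\rm nom}\exp(\lambda\delta/2)$ and keep the rest of Section II. Then, for every $\lambda>0$, every complete solution satisfies (7) and (8).*

**Proof.** Identity (9) is unchanged. Given an edge and $\varepsilon>0$, choose $M>0$ with $\psi(-M)\le\varepsilon$. If $\delta<-M$, then $e\ge-\psi(\delta)\ge-\varepsilon$, so $|e|>\varepsilon$ implies $\delta\dot\delta<0$. If $\delta\ge-M$, then $\psi'(\delta)\ge\psi'(-M)>0$, so $|e|>\varepsilon$ implies $-\dot V\ge c$ for a constant $c>0$. Thus (12) holds for almost every $t\ge0$, and the proof ends as for Theorem III.1. ∎

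## V. Counterexamples

This section uses the original policy (3) and the quadratic potentials $\phi_{ij}(e)=e^2/2$.

**Example V.1.** For arbitrary $d_{\rm nom},\lambda,K_f>0$, pick $m>0$ outside $I$ and let $J(x,y)=(m/2)\sin x$. Place two neighboring agents at $(0,0)$ and $(\pi,0)$. The Hessian vanishes at both points, so the agents remain at rest and $\mu_{12}\equiv m$. Hence $|e_{12}(t)|\ge\operatorname{dist}(m,I)>0$ for all $t$, and (8) fails.

With controller (6), the same example defeats any policy whose desired gaps have a fixed upper bound. The failure also occurs when the Hessian is nondegenerate.

**Proposition V.2.** *Let $J(x,y)=-x^2-y^2$, and let $\mathcal G$ be the complete graph on an even number $N$ of vertices. Suppose that*

$$
d_{\rm nom}(\exp\lambda-1)<4,\qquad \sin(\pi/N)<\exp(-2\lambda).
$$

*For any $K_f,\rho_0>0$, the solution with $\theta_i(0)=2\pi i/N$ and $p_i(0)=\rho_0\,o_i(0)$ is complete and satisfies*

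$$
\limsup_{t\to\infty}\frac1t\int_0^t\sum_{\mathcal E}e_{ij}\,d\tau<0 .
$$

*In particular, (8) fails for $N=24$ with the values $d_{\rm nom}=2$ and $\lambda=1$ used in [3].*

**Proof.** We first construct the solution. Keep the headings fixed and put $p_i=\rho\,o_i$, so that $\mu_{ij}=c_{ij}\rho$ with $c_{ij}=2\|o_i-o_j\|$. With $k=K_f/(N(N-1))$, let $\rho$ and $\delta_{ij}$ solve

$$
\dot\rho=-k\sum_{\mathcal E}c_{ij}e_{ij},\qquad\dot\delta_{ij}=\tanh(e_{ij}/2),\qquad e_{ij}=c_{ij}\rho-\psi(\delta_{ij}), \tag{13}
$$

from $\rho(0)=\rho_0$ and $\delta_{ij}(0)=0$. This system is globally Lipschitz. Its solution has $\rho>0$ for all time, because $\dot\rho>0$ at $\rho=0$.

By uniqueness, edges with equal $c_{ij}$ have equal errors. The tangential terms in $g_i=2\sum_{j\ne i}e_{ij}(o_i-o_j)/\|o_i-o_j\|$ therefore cancel, which leaves

$$
g_i=\frac12\Big(\sum_{j\ne i}c_{ij}e_{ij}\Big)o_i=\frac1N\Big(\sum_{(j,l)\in\mathcal E}c_{jl}e_{jl}\Big)o_i .
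$$

Thus (6) gives $\omega_i=0$ and $v_i=\dot\rho$, and (13) defines a complete closed-loop solution.

Next, the errors cannot all be small. Put $q=\sin(\pi/N)$, and let $e_{\rm s}$ and $e_{\rm d}$ be the errors on a side and on a diameter of the polygon. The gap on the side is $q$ times the gap on the diameter, so

$$
qe_{\rm d}-e_{\rm s}\ge D_--qD_+=:\beta>0 .
$$

Consequently $\sum_{\mathcal E}e_{ij}^2\ge\beta^2/2$ at all times.

Finally, we estimate the signed sum. On each edge,

$$
d_{\rm nom}\,e=\mu e-e^2-(D^*-d_{\rm nom})\,e. \tag{14}
$$

By (13), $\sum_{\mathcal E}\mu_{ij}e_{ij}=-\rho\dot\rho/k$. The function $e-2\tanh(e/2)$ vanishes at $0$ and has derivative $\tanh^2(e/2)\le|e|/2$, so $|e-2\dot\delta|\le e^2/4$. Also, $|D^*-d_{\rm nom}|\le d_{\rm nom}(\exp\lambda-1)$. Define

$$
Q(\delta)=\int_0^\delta\big(\psi(s)-d_{\rm nom}\big)\,ds\ge0,\qquad\eta=1-\frac{d_{\rm nom}(\exp\lambda-1)}4>0 .
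$$

Summing (14) over the edges gives

$$
d_{\rm nom}\sum_{\mathcal E}e_{ij}\le-\frac d{dt}\Big(\frac{\rho^2}{2k}+2\sum_{\mathcal E}Q(\delta_{ij})\Big)-\eta\sum_{\mathcal E}e_{ij}^2 .
$$

The expression being differentiated is nonnegative, so

$$
d_{\rm nom}\int_0^t\sum_{\mathcal E}e_{ij}\,d\tau\le\frac{\rho_0^2}{2k}-\frac{\eta\beta^2}2\,t .
$$

This proves the claim. The stated values satisfy the hypotheses, since $2(\exp1-1)<3.44$ and $\sin(\pi/24)<0.131<\exp(-2)$. ∎

On large complete graphs, the failure of (7) needs no symmetry. If all gaps lie in $[a,b]$ with $a>0$, the open discs of radius $a/2$ about the points $X_i$ are disjoint and lie in a disc of radius $b+a/2$. Comparing areas gives $N\le(1+2b/a)^2$. Hence, if $N>(1+2\exp(2\lambda))^2$, then (10) and (7) fail for every complete solution in every field.

## VI. Conclusion

The static-graph theorem of [3] does not hold as printed, because the spacing policy has a bounded range. For symmetric potentials and complete solutions, this is the only obstruction to convergence of the individual errors. The proof consists of the dissipation identity (9) and the scalar inequality (12). Cohesion is recovered by a sufficiently large scaling parameter when the initial gaps are positive, and by an unsaturated policy along every complete solution. The switching graphs of [3, Section IV] are not treated here.
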